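\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cp}{C_{\mathrm{pol}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}

\title[On the Value of Controller-and-Stopper Games]{On the Value of Controller-and-Stopper Games:\\ A Short Proof of the Bayraktar--Huang Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the finite-horizon zero-sum game in which one player steers the drift and the possibly degenerate volatility of a multi-dimensional diffusion, while the other decides when to stop it. The dynamics are Lipschitz, the costs are nonnegative, continuous and of polynomial growth, and the running cost is uniformly continuous, all uniformly in the control. Bayraktar and Huang proved that this game has a value, which is the only viscosity solution with polynomial growth of a Hamilton-Jacobi-Bellman obstacle problem. We give a short proof under the same hypotheses. One backward recursion on a time grid yields the existence of the value, its continuity, and both viscosity inequalities. Comparison is needed only for uniqueness.
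\end{abstract}

\maketitle

\section{Introduction}
Two players observe a controlled diffusion $X^\alpha$ in $\R^d$ over a time interval $[t,T]$. The controller selects the process $\alpha$, which enters both the drift and the diffusion coefficient. The stopper selects the time $\tau$ at which play ends, and pays the controller, on average,
\[
\E\left[\int_t^\tau e^{-\int_t^s c(r,X^\alpha_r)dr}f(s,X^\alpha_s,\alpha_s)\,ds+e^{-\int_t^\tau c(r,X^\alpha_r)dr}g(X^\alpha_\tau)\right].
\]
If the stopper commits first to a non-anticipating strategy, one obtains the upper value $U$. If the controller commits first, one obtains the lower value $V\le U$.

Games of this type go back to Maitra \& Sudderth \cite{MS96} in discrete time. Karatzas \& Sudderth \cite{KS01} treat one-dimensional diffusions, and Karatzas \& Zamfirescu \cite{KZ08} treat drift control in several dimensions. For a controlled and possibly degenerate diffusion coefficient, Bayraktar \& Huang \cite[Theorem 6.1]{BH13} show, under the Lipschitz, continuity and growth conditions recalled below, that $U=V$ is the unique viscosity solution with polynomial growth of an obstacle problem. Their proof handles the two value functions separately. Each receives its own weak dynamic programming principle in the sense of \cite{BT11}, with controls or strategies pasted at stopping times. The analysis of $V$ also uses continuous-time Snell envelopes. That of $U$ uses a further dynamic programming principle, built on essential suprema, for the control problem against a fixed strategy. The equality $U=V$ comes last, from comparison.

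Several other approaches have appeared since. For path-dependent games, Nutz \& Zhang \cite{NZ15} obtain the value for bounded rewards from the theory of sublinear expectations, which rests on analytic sets, and Bayraktar \& Yao \cite{BY14} allow unbounded rewards by working with an upper Snell envelope in continuous time. Bayraktar \& Li \cite{BL19} characterize the controller-first value, for bounded payoffs and with comparison assumed, by applying the stochastic Perron method to an auxiliary target problem. Choukroun, Cosso \& Pham \cite{CCP15} represent the solution of the obstacle problem by a reflected backward SDE with constrained jumps. Recently, Perninge \cite{P26a,P26b} has used such equations and control randomization to obtain the value of degenerate path-dependent games with a compact control set.

In this paper we prove the theorem of \cite{BH13}, with its original hypotheses and its original class of strategies, from a single recursion. Let $S_{t,r}\varphi$ be the value of the ordinary control problem on $[t,r]$ with terminal reward $\varphi$, and let $t^+$ be the first multiple of $T/n$ strictly after $t$. Set
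\[
w_n(T,\cdot)=g,\qquad w_n(t,\cdot)=\min\{g,\ S_{t,t^+}w_n(t^+,\cdot)\}.
\]
The stopper holds the cost down to $w_n$ by stopping at the first of the dates $t,t^+,\dots,T$ at which $w_n=g$. The controller almost secures $w_n$ against all stopping times with values in these dates, by playing almost optimally on each period. Rounding an arbitrary stopping time up to the next date changes the cost by at most some $\delta_n$, which tends to zero locally uniformly. Hence
\begin{equation}\label{intro sandwich}
V\le U\le w_n\le V+\delta_n.
\end{equation}
This gives $U=V$, and the continuity of $w_n$ passes to the limit. It\^o's formula over one period of the same recursion then gives both viscosity inequalities.

The individual devices are known. The closest earlier argument is that of Nutz \& Zhang \cite{NZ15}, from which we take the idea of identifying the two values for a stopper confined to a grid and then refining the grid. Stopping times are also rounded in \cite{P26a}, and time discretization of stochastic differential games is much older \cite{Nisio88,FS89}. The covering argument in Lemma~\ref{lem:one period} is standard in stochastic control; see \cite{FS89,BT11}. The passage to the limit in Section~\ref{sec:viscosity} follows Barles \& Souganidis \cite{BS91}. Section~\ref{sec:comparison} is the usual doubling of variables \cite{CIL92}, as it is in \cite{BH13}.

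Our contribution is the resulting proof, in which dynamic programming is applied only to an ordinary control problem, between two deterministic dates, with a continuous terminal reward. No dynamic programming principle is proved for $U$ or $V$, and strategies are never pasted. Nor do we need essential suprema, continuous-time optimal stopping, analytic sets or backward SDEs. Since the controls are not discretized, the control set need not be compact. Beyond textbook probability and stochastic calculus, the only result quoted is the Crandall--Ishii lemma, which \cite{BH13} also uses. As a by-product, \eqref{intro sandwich} holds when $f$ and the coefficients of $X^\alpha$ are merely measurable in time, so the existence of the value does not require the additional conditions (6.1)--(6.2) of \cite{BH13}. We do not address path-dependent data or saddle points.

Sections~\ref{sec:prelim} and~\ref{sec:problem} recall the model and the game. Section~\ref{sec:value} proves that the value exists, and Section~\ref{sec:viscosity} that it solves the obstacle problem. Section~\ref{sec:comparison} proves uniqueness and ends with the main result, Theorem~\ref{thm:main}.

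\subsection{Notation}
\begin{itemize}
\item $Q:=[0,T)\times\R^d$ and $\bar Q:=[0,T]\times\R^d$. Their points are written $z=(t,x)$.
\item $\Cp$ is the set of continuous real functions on $\R^d$ with polynomial growth. For functions on $\bar Q$, polynomial growth in $x$ is understood to be uniform in $t$.
\item $\|\xi\|:=\sup_{s\in[0,T]}|\xi_s|$ for a path $\xi$.
\item $w^*(z):=\lim_{\eta\downarrow0}\sup\{w(z')\mid z'\in Q,\ |z'-z|<\eta\}$ for $z\in\bar Q$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
The assumptions made in this section and the next are the standing assumptions of \cite{BH13}. They are in force throughout.

\subsection{The Set-up}
Let $W$ be the canonical process on $\Omega:=C([0,T];\R^d)$, and let $\P$ be the completed Wiener measure. For $t\in[0,T]$, the filtration $\mathbb F^t=\{\F^t_s\}_{s\in[0,T]}$ is trivial before time $t$. For $s\ge t$, $\F^t_s$ is generated by the null sets and the increments $W_r-W_t$, $r\in[t,s]$. Processes that agree outside a null set are identified.

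The control set $M$ is a separable metric space, whose metric $\rho$ we take to be bounded. Let $\A_t$ be the set of $M$-valued $\mathbb F^t$-progressive processes, so that $\A_s\subseteq\A_t$ for $t\le s$. Let $\T^s_{t,T}$ be the set of $\mathbb F^s$-stopping times with values in $[t,T]$. We abbreviate $\mathbb F:=\mathbb F^0$, $\F_s:=\F^0_s$, $\A:=\A_0$, $\T_{t,T}:=\T^0_{t,T}$ and $\T:=\T_{0,T}$.

\subsection{The State Process}
The coefficients $b:\bar Q\times M\to\R^d$ and $\sigma:\bar Q\times M\to\R^{d\times d}$ are Borel, continuous in $(x,a)$, and satisfy
\begin{align*}
|b(t,x,a)-b(t,y,a)|+|\sigma(t,x,a)-\sigma(t,y,a)|&\le K|x-y|,\\
|b(t,x,a)|+|\sigma(t,x,a)|&\le K(1+|x|)
\end{align*}
for some constant $K$. For $(t,x)\in\bar Q$ and $\alpha\in\A$, the process $X=X^{t,x,\alpha}$ equals $x$ on $[0,t]$ and is the unique strong solution of
\begin{equation}\label{SDE}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad s\in[t,T].
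\end{equation}
The Burkholder--Davis--Gundy and Gronwall inequalities give the usual estimates (see \cite[Section 2.5]{Krylov80}), with constants independent of the initial data and of $\alpha$:
\begin{align}
\E\|X^{t,x,\alpha}\|^p&\le C_p(1+|x|^p),\qquad p\ge1,\label{est moment}\\
\E\|X^{t',x',\alpha}-X^{t,x,\alpha}\|^2&\le C\left(|x'-x|^2+(1+|x|^2)|t'-t|\right).\label{est data}
\end{align}
By It\^o's isometry and \eqref{est moment}, we also have
\begin{equation}\label{est increment}
\E|X^{t,x,\alpha}_{\tau'}-X^{t,x,\alpha}_\tau|^2\le C(1+|x|^2)h\qquad\text{for }\tau,\tau'\in\T\text{ with }\tau\le\tau'\le\tau+h.
\end{equation}

\begin{rem}\label{rem:limit}
Consider state processes indexed by $n$, with bounded initial states and arbitrary controls. Let $\xi_n$ be random variables dominated by a fixed polynomial in the norms of these processes. By \eqref{est moment}, $\{\xi_n\}$ is bounded in $L^2$, and the paths leave a large ball with uniformly small probability. To prove $\E|\xi_n|\to0$, it therefore suffices to show, for each ball, that $\xi_n\to0$ in probability on the events where the paths stay in that ball. Because the controls may vary with $n$, limits obtained in this way are uniform in the control.
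\end{rem}

\subsection{Properties of Shifted Objects}\label{subsec:shift}
For $\theta\in\T$, $\omega,\omega'\in\Omega$, and a random variable or process $\xi$, put
\[
(\omega\otimes_\theta\omega')_r:=\omega_{r\wedge\theta(\omega)}+\omega'_r-\omega'_{r\wedge\theta(\omega)},\qquad \xi^{\theta,\omega}(\omega'):=\xi(\omega\otimes_\theta\omega').
\]
By the strong Markov property of Brownian motion, $(\omega,\omega')\mapsto\omega\otimes_\theta\omega'$ sends $\P\otimes\P$ to $\P$. Moreover, outside a null set, an $\F^t_s$-measurable random variable is a Borel function of the increments of $W$ on $[t,s]$, and similarly for progressive processes. Fubini's theorem thus gives the following facts for a.e.\ $\omega$, the exceptional set depending on the objects involved.
\begin{itemize}
\item[(a)] An almost sure statement remains almost sure after the shift.
\item[(b)] The shift of an $\mathbb F$-progressive process is $\mathbb F^{\theta(\omega)}$-progressive. In particular, $\alpha^{\theta,\omega}\in\A_{\theta(\omega)}$ for $\alpha\in\A$.
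\item[(c)] Let $s$ be deterministic. Then $\E[\xi\mid\F_s](\omega)=\E[\xi^{s,\omega}]$ for integrable $\xi$. Also, $\xi^{s,\omega}=\xi(\omega)$ a.s.\ for $\F_s$-measurable $\xi$, and $\gamma^{s,\omega}=\gamma$ a.s.\ for $\gamma\in\A_s$.
\end{itemize}
We need the flow property of \eqref{SDE} in two cases. It is classical \cite{FS89,CTT16}, and its short proof is included in Appendix~\ref{sec:appendix}.

\begin{lem}\label{lem:flow}
Let $X=X^{t,x,\alpha}$ with $\alpha\in\A$, and let $s\in[t,T]$ and $\theta\in\T$. Suppose that $\theta\equiv s$ or that $s=t$. Then, for a.e.\ $\omega\in\{\theta\le s\}$,
\[
X^{\theta,\omega}=X^{s,X_s(\omega),\alpha^{\theta,\omega}}\quad\text{on }[s,T],\ \text{a.s.}
\]
\end{lem}

\section{Problem Formulation}\label{sec:problem}
The discount rate $c:\bar Q\to[0,\bar c]$, where $\bar c<\infty$, and the terminal cost $g:\R^d\to[0,\infty)$ are continuous. The running cost $f:\bar Q\times M\to[0,\infty)$ is Borel. For each $t$, it is continuous in $(x,a)$, and continuous in $x$ uniformly in $a$. For some $\bar p\ge1$,
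\[
f(t,x,a)+g(x)\le K(1+|x|^{\bar p}).
\]
Given $X=X^{t,x,\alpha}$, $s\in[t,T]$ and $\varphi:\R^d\to\R$, we write
\[
Y_s:=e^{-\int_t^sc(r,X_r)dr},\qquad Z_s:=\int_t^sY_rf(r,X_r,\alpha_r)\,dr,\qquad R^{t,x,\alpha}_s(\varphi):=Z_s+Y_s\varphi(X_s).
\]
Thus $R^{t,x,\alpha}_s(\varphi)$ is the cost of ending the game at time $s$ with terminal cost $\varphi$. Note that $0<Y\le1$.

The following is \cite[Definition 3.1]{BH13}.

\begin{defn}\label{defn:strategy}
The set $\Pi_{t,T}$ of admissible stopping strategies consists of the maps $\pi:\A\to\T_{t,T}$ with three properties.
\begin{itemize}
\item[(i)] For $\alpha,\beta\in\A$, let $\vartheta:=\inf\{s\ge t\mid\int_t^s\rho(\alpha_r,\beta_r)dr\ne0\}$. Then $\pi[\alpha]=\pi[\beta]$ a.s.\ on $\{\pi[\alpha]\wedge\pi[\beta]\le\vartheta\}$.
\item[(ii)] $\pi$ maps $\A_s$ into $\T^s_{t,T}$ for every $s\le t$.
\item[(iii)] For $\alpha\in\A$, $\theta\in\T$ and a.e.\ $\omega\in\{\theta\le t\}$, we have $\pi[\alpha]^{\theta,\omega}=\pi[\alpha^{\theta,\omega}]$ a.s.
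\end{itemize}
\end{defn}

The upper and lower value functions are
\[
U(t,x):=\inf_{\pi\in\Pi_{t,T}}\sup_{\alpha\in\A_t}\E\big[R^{t,x,\alpha}_{\pi[\alpha]}(g)\big],\qquad
V(t,x):=\sup_{\alpha\in\A_t}\inf_{\tau\in\T^t_{t,T}}\E\big[R^{t,x,\alpha}_\tau(g)\big].
\]
Property (ii) gives $V\le U$, and clearly $U(T,\cdot)=V(T,\cdot)=g$.

\subsection{The Associated Hamiltonian}
Define
\[
H(t,x,p,A):=\inf_{a\in M}\Big\{-b(t,x,a)\cdot p-\tfrac12\Tr[\sigma\sigma^\top(t,x,a)A]-f(t,x,a)\Big\}.
\]
The obstacle problem is
\begin{equation}\label{HJB}
\max\left\{cw-\partial_tw+H(t,x,D_xw,D^2_xw),\ w-g\right\}=0\quad\text{on }Q.
\end{equation}
With $\cL^a\phi:=\partial_t\phi+b(\cdot,a)\cdot D_x\phi+\frac12\Tr[\sigma\sigma^\top(\cdot,a)D_x^2\phi]$, the first entry of the maximum equals $-\sup_a\{\cL^aw-cw+f(\cdot,a)\}$.

An upper semicontinuous function $u$ on $\bar Q$ is a viscosity subsolution if the left side of \eqref{HJB}, with $w=\phi$, is nonpositive at $z\in Q$ whenever $\phi\in C^{1,2}(Q)$ and $u-\phi$ has a local maximum equal to $0$ at $z$, relative to $Q$. Lower semicontinuous supersolutions are defined with local minima and the opposite inequality. A viscosity solution is a function that is both.

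\section{Existence of the Value}\label{sec:value}
For $0\le t\le r\le T$ and $\varphi\in\Cp$, define
\begin{equation}\label{S}
S_{t,r}\varphi(x):=\sup_{\alpha\in\A_t}\E\big[R^{t,x,\alpha}_r(\varphi)\big].
\end{equation}
The operator $S_{t,r}$ preserves order, $S_{r,r}$ is the identity, and $S_{t,r}\varphi$ has polynomial growth by \eqref{est moment}. The next lemma contains all the dynamic programming that we use.

\begin{lem}\label{lem:one period}
Let $\varphi\in\Cp$, $0\le t\le s\le r\le T$ and $x\in\R^d$.
\begin{itemize}
\item[(i)] For every $\alpha\in\A$, \ $\E[R^{t,x,\alpha}_r(\varphi)\mid\F_s]\le R^{t,x,\alpha}_s(S_{s,r}\varphi)$ a.s.
\item[(ii)] The function $(t,x)\mapsto S_{t,r}\varphi(x)$ is continuous on $[0,r]\times\R^d$.
\item[(iii)] For every $\alpha\in\A_t$ and $\eps>0$, there is $\beta\in\A_t$, equal to $\alpha$ on $[0,s)$, such that
\[
\E[R^{t,x,\beta}_r(\varphi)\mid\F_s]\ge R^{t,x,\beta}_s(S_{s,r}\varphi)-\eps\quad\text{a.s.}
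\]
\end{itemize}
\end{lem}

\begin{proof}
{\bf (i)} Split the cost at time $s$. Fact (c) and Lemma~\ref{lem:flow} with $\theta\equiv s$ give, for a.e.\ $\omega$,
\begin{equation}\label{conditioning}
\E[R^{t,x,\alpha}_r(\varphi)\mid\F_s](\omega)=Z_s(\omega)+Y_s(\omega)\,\E\big[R_r^{s,X_s(\omega),\alpha^{s,\omega}}(\varphi)\big].
\end{equation}
Since $\alpha^{s,\omega}\in\A_s$, the last expectation is at most $S_{s,r}\varphi(X_s(\omega))$.

{\bf (ii)} By (i) with $s=t$, the supremum in \eqref{S} may be taken over $\A$, which does not depend on $t$. It is therefore enough to show that
\begin{equation}\label{equicontinuity}
\E\big|R_r^{t_n,x_n,\alpha^n}(\varphi)-R_r^{t,x,\alpha^n}(\varphi)\big|\to0
\end{equation}
whenever $(t_n,x_n)\to(t,x)$ in $[0,r]\times\R^d$ and $\alpha^n\in\A$. Fix a closed ball $B\subset\R^d$ and put
\[
\mu(\eta):=\int_0^T\sup\Big\{|f(u,y,a)-f(u,y',a)|+|c(u,y)-c(u,y')|+|\varphi(y)-\varphi(y')|\Big\}\,du,
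\]
where the supremum runs over $a\in M$ and $y,y'\in B$ with $|y-y'|\le\eta$. The integrand is measurable by separability, is bounded, and tends to $0$ for each $u$ as $\eta\downarrow0$. Hence $\mu(\eta)\to0$. When both paths stay in $B$, the absolute difference in \eqref{equicontinuity} is at most
\[
C_B\left(|t_n-t|+\mu\big(\|X^{t_n,x_n,\alpha^n}-X^{t,x,\alpha^n}\|\big)\right),
\]
with $C_B$ independent of $n$. This tends to $0$ in probability by \eqref{est data}, and Remark~\ref{rem:limit} yields \eqref{equicontinuity}.

{\bf (iii)} The sets
\[
O_\gamma:=\big\{y\in\R^d\ \big|\ \E[R_r^{s,y,\gamma}(\varphi)]>S_{s,r}\varphi(y)-\eps\big\},\qquad\gamma\in\A_s,
\]
cover $\R^d$, and they are open by (ii) and \eqref{equicontinuity}. A countable subcover gives a Borel partition $\{E_i\}_{i\in\N}$ of $\R^d$ and controls $\gamma^i\in\A_s$ with $E_i\subseteq O_{\gamma^i}$. Let $\beta:=\alpha$ on $[0,s)$, and $\beta:=\gamma^i$ on $[s,T]\times\{X^{t,x,\alpha}_s\in E_i\}$. These events belong to $\F^t_s$, so $\beta\in\A_t$. The state is unchanged up to time $s$. By fact (c), $\beta^{s,\omega}=\gamma^i$ on $[s,T]$ for a.e.\ $\omega$ with $X_s(\omega)\in E_i$. Now apply \eqref{conditioning} to $\beta$ and use $Y_s\le1$.
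\end{proof}

Next we estimate the effect of postponing a stopping time slightly. For $n\in\N$, let
\[
\delta_n(t,x):=\sup\Big\{\E\big|R^{t,x,\alpha}_{\tau'}(g)-R^{t,x,\alpha}_\tau(g)\big|\ \Big|\ \alpha\in\A,\ \ \tau,\tau'\in\T_{t,T},\ \ \tau\le\tau'\le\tau+T/n\Big\}.
\]

\begin{lem}\label{lem:rounding}
$\delta_n\to0$ uniformly on bounded subsets of $\bar Q$.
\end{lem}

\begin{proof}
The paths of $Y$ are $\bar c$-Lipschitz, so
\begin{equation}\label{rounding}
\big|R^{t,x,\alpha}_{\tau'}(g)-R^{t,x,\alpha}_\tau(g)\big|\le(1+\bar c)K\big(1+\|X\|^{\bar p}\big)\frac Tn+|g(X_{\tau'})-g(X_\tau)|.
\end{equation}
Let $t,x,\alpha,\tau,\tau'$ depend on $n$, with $x$ bounded. Then $X_{\tau'}-X_\tau\to0$ in probability by \eqref{est increment}. As $g$ is uniformly continuous on balls, Remark~\ref{rem:limit} applies.
\end{proof}

Fix $n\in\N$. For $t<T$, let $t^+$ be the smallest multiple of $T/n$ that is strictly larger than $t$. Define $w_n$ on $\bar Q$ by
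\begin{equation}\label{recursion}
w_n(T,\cdot):=g,\qquad w_n(t,\cdot):=g\wedge S_{t,t^+}w_n(t^+,\cdot)\quad\text{for }t<T.
\end{equation}
Backward induction over the $n$ periods shows that $w_n$ is well defined and continuous, with
\begin{equation}\label{bounds}
0\le w_n\le g.
\end{equation}
Indeed, suppose that $r>0$ is a grid date at which $w_n(r,\cdot)$ is continuous and satisfies \eqref{bounds}. The formula $w_n(t,\cdot)=g\wedge S_{t,r}w_n(r,\cdot)$ then holds on the closed interval $[r-T/n,r]$, including $t=r$. On that interval, continuity follows from Lemma~\ref{lem:one period} (ii), and \eqref{bounds} follows from $f\ge0$.

\begin{prop}\label{prop:value}
For every $n\in\N$,
\[
V\le U\le w_n\le V+\delta_n\quad\text{on }\bar Q.
\]
Consequently $w_n\to V$ locally uniformly, $V$ is continuous, $0\le V\le g$, and $U^*=U=V$.
\end{prop}

\begin{proof}
The inequalities are trivial at time $T$, so fix $(t,x)\in Q$. List the dates $s_0:=t$ and $s_{k+1}:=s_k^+$, ending with $s_\ell=T$. For $\alpha\in\A$, write $X^\alpha:=X^{t,x,\alpha}$ and
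\[
N^\alpha_k:=R^{t,x,\alpha}_{s_k}\big(w_n(s_k,\cdot)\big),\qquad k=0,\dots,\ell.
\]
These random variables are integrable, and $N^\alpha_0=w_n(t,x)$.

{\bf Step 1: $U\le w_n$.} Set
\[
\kappa:=\min\{k\mid w_n(s_k,X^\alpha_{s_k})=g(X^\alpha_{s_k})\}\le\ell,\qquad\pi[\alpha]:=s_\kappa.
\]
We check Definition~\ref{defn:strategy}. By pathwise uniqueness, $X^\alpha=X^\beta$ a.s.\ on the closed interval $[t,\vartheta\wedge T]$. If either path is stopped by time $\vartheta$, the other is therefore stopped at the same date, which is (i). If $\alpha\in\A_s$ with $s\le t$, then $X^\alpha$ is $\mathbb F^s$-adapted, which gives (ii). Finally, $\pi[\alpha]$ is a fixed function of the path of $X^\alpha$ on $[t,T]$, so (iii) follows from Lemma~\ref{lem:flow} with $s=t$. Thus $\pi\in\Pi_{t,T}$.

On $\{\kappa>k\}$, the minimum in \eqref{recursion} at $(s_k,X^\alpha_{s_k})$ is attained by its second entry. Lemma~\ref{lem:one period} (i) then gives $\E[N^\alpha_{k+1}\mid\F_{s_k}]\le N^\alpha_k$ on this event. Hence $\{N^\alpha_{k\wedge\kappa}\}_k$ is a supermartingale, and for every $\alpha$,
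\[
\E\big[R^{t,x,\alpha}_{\pi[\alpha]}(g)\big]=\E[N^\alpha_\kappa]\le w_n(t,x).
\]

{\bf Step 2: $w_n\le V+\delta_n$.} Fix $\eps>0$. Starting from a constant control, apply Lemma~\ref{lem:one period} (iii) successively for $k=0,\dots,\ell-1$, with $s=s_k$, $r=s_{k+1}$ and $\varphi=w_n(s_{k+1},\cdot)$. Each modification leaves the earlier periods intact. Since $S_{s_k,s_{k+1}}w_n(s_{k+1},\cdot)\ge w_n(s_k,\cdot)$, the final control $\beta\in\A_t$ satisfies
\[
\E[N^\beta_{k+1}\mid\F_{s_k}]\ge N^\beta_k-\eps,\qquad k=0,\dots,\ell-1.
\]
In other words, $\{N^\beta_k+k\eps\}_k$ is a submartingale. Given $\tau\in\T^t_{t,T}$, let $\nu:=\min\{k\mid s_k\ge\tau\}$. This is a stopping time of $\{\F_{s_k}\}_k$, and $\tau\le s_\nu\le\tau+T/n$. Optional sampling and $w_n\le g$ give
\[
w_n(t,x)-\ell\eps\le\E[N^\beta_\nu]\le\E\big[R^{t,x,\beta}_{s_\nu}(g)\big]\le\E\big[R^{t,x,\beta}_\tau(g)\big]+\delta_n(t,x).
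\]
The control $\beta$ does not depend on $\tau$. Taking the infimum over $\tau$, we get $w_n(t,x)-\ell\eps\le V(t,x)+\delta_n(t,x)$, and we let $\eps\downarrow0$.

By Lemma~\ref{lem:rounding}, $U=V$ is the locally uniform limit of the continuous functions $w_n$. It is therefore continuous on $\bar Q$ and inherits \eqref{bounds}. Continuity also gives $U^*=U$.
\end{proof}

\begin{rem}
If $g$ is Lipschitz, then \eqref{rounding}, \eqref{est moment} and \eqref{est increment} give the rate $0\le w_n-V\le C(1+|x|^{\bar p})n^{-1/2}$.
\end{rem}

\section{Viscosity Solution Property of $V$}\label{sec:viscosity}
We now add the two hypotheses of \cite[Theorem 6.1]{BH13}:
\begin{gather}
|b(z,a)-b(z',a)|+|\sigma(z,a)-\sigma(z',a)|\le K|z-z'|\quad\text{for all }z,z'\in\bar Q,\ a\in M;\label{Lip}\\
f(z,a)\text{ is uniformly continuous in }z,\text{ uniformly in }a\in M.\label{unif f}
\end{gather}
Under these conditions $H$ is continuous. It also coincides with the semicontinuous versions $\overline H$ and $H_*$ used in \cite{BH13}.

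\begin{prop}\label{prop:viscosity}
Assume \eqref{Lip} and \eqref{unif f}. Then $V$ is a viscosity solution of \eqref{HJB}.
\end{prop}

\begin{proof}
Let $\phi\in C^{1,2}(Q)$, and suppose that $V-\phi$ has a local maximum or a local minimum, equal to $0$, at $z_0=(t_0,x_0)\in Q$. Upper signs below refer to a maximum, and lower signs to a minimum.

{\bf Step 1: Touching $w_n$ globally.} Take a closed ball $B\subset\R^{1+d}$ centered at $z_0$, so small that $t<T$ on $B$ and $\pm(\phi-V)\ge0$ on $B\cap Q$. Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $B$ and equal to $1$ near $z_0$. Let $\psi(x)$ be a polynomial with $\psi\ge g+1$. Replace $\phi$ by
\[
\zeta\cdot\big(\phi\pm|z-z_0|^4\big)\pm(1-\zeta)\psi.
\]
This does not change $\phi$, $\partial_t\phi$, $D_x\phi$ or $D^2_x\phi$ at $z_0$, and these four functions are now continuous on $\bar Q$ with polynomial growth. Since $V$ and $w_n$ lie between $0$ and $g$, we have $\pm(\phi-V)>0$ on $\bar Q\setminus\{z_0\}$ and $\pm(\phi-w_n)\ge1$ outside $B$.

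Now $w_n\to V$ uniformly on $B\cap Q$. For large $n$, the function $\pm(\phi-w_n)$ therefore attains its minimum over $\bar Q$ at a point $z_n=(t_n,x_n)\in Q$, and
\[
z_n\to z_0,\qquad m_n:=(w_n-\phi)(z_n)\to0.
\]
With $\phi_n:=\phi+m_n$, we have $\pm(\phi_n-w_n)\ge0$ on $\bar Q$, with equality at $z_n$.

{\bf Step 2: It\^o's formula on one period.} Let $r_n:=t_n^+$, so that $0<r_n-t_n\le T/n$. Put $G(\cdot,a):=\cL^a\phi-c\phi+f(\cdot,a)$. We claim that
\begin{equation}\label{consistency}
\Delta_n:=\frac{\big(S_{t_n,r_n}\phi_n(r_n,\cdot)\big)(x_n)-\phi_n(z_n)}{r_n-t_n}\ \longrightarrow\ \sup_{a\in M}G(z_0,a).
\end{equation}
Apply It\^o's formula to $Z_s+Y_s\phi_n(s,X_s)$, with $X=X^{t_n,x_n,\alpha}$. The stochastic integral is a martingale by \eqref{est moment}, so
\[
\Delta_n=\sup_{\alpha\in\A_{t_n}}\frac1{r_n-t_n}\int_{t_n}^{r_n}\E\Big[Y_s\big(G(s,X_s,\alpha_s)-m_nc(s,X_s)\big)\Big]ds.
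\]
The function $G(\cdot,a)$ has polynomial growth and, by \eqref{Lip} and \eqref{unif f}, is continuous at $z_0$, both uniformly in $a$. For arbitrary controls and times $s_n\in[t_n,r_n]$, we have $Y_{s_n}\to1$, and $(s_n,X_{s_n})\to z_0$ in probability by \eqref{est increment}. By Remark~\ref{rem:limit}, the integrand above equals $\E[G(z_0,\alpha_s)]+o(1)$, uniformly in $\alpha$ and $s$. The time averages of $\E[G(z_0,\alpha_s)]$ have supremum $\sup_aG(z_0,a)$, because constant controls are allowed. This proves \eqref{consistency}.

{\bf Step 3: The two inequalities.} Write $S:=S_{t_n,r_n}$. In the case of a maximum, \eqref{recursion} and $w_n\le\phi_n$ give
\[
\phi_n(z_n)=w_n(z_n)\le\big(Sw_n(r_n,\cdot)\big)(x_n)\le\big(S\phi_n(r_n,\cdot)\big)(x_n).
\]
Thus $\Delta_n\ge0$, and $\sup_aG(z_0,a)\ge0$. Together with $V\le g$, this is the subsolution inequality.

In the case of a minimum, the supersolution inequality is immediate if $V(z_0)=g(x_0)$. Otherwise $w_n(z_n)<g(x_n)$ for large $n$. Then \eqref{recursion} and $w_n\ge\phi_n$ give
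\[
\phi_n(z_n)=w_n(z_n)=\big(Sw_n(r_n,\cdot)\big)(x_n)\ge\big(S\phi_n(r_n,\cdot)\big)(x_n).
\]
Thus $\Delta_n\le0$, and $\sup_aG(z_0,a)\le0$, as required.
\end{proof}

\section{Comparison}\label{sec:comparison}
Condition \eqref{Lip} lets us treat time as one more space variable. Let $\hat b:=(1,b)$, and let $\hat\sigma$ be $\sigma$ with a row of zeros added on top. With $D$ denoting differentiation in $z$, equation \eqref{HJB} reads $\max\{cw+\hat H(z,Dw,D^2w),\,w-g\}=0$, where
\[
\hat H(z,p,A):=\inf_{a\in M}\Big\{-\hat b(z,a)\cdot p-\tfrac12\Tr[\hat\sigma\hat\sigma^\top(z,a)A]-f(z,a)\Big\}.
\]

For $z\in Q$, the superjet $J^{2,+}u(z)$ consists of the pairs $(D\phi(z),D^2\phi(z))$, where $\phi\in C^2$ and $u-\phi$ has a local maximum at $z$ relative to $Q$. Its closure $\bar J^{2,+}u(z)$ consists of the limits of such pairs along sequences $z_k\to z$ with $u(z_k)\to u(z)$. Set $\bar J^{2,-}v:=-\bar J^{2,+}(-v)$. Since $\hat H$, $c$ and $g$ are continuous, the viscosity inequalities extend to these closures.

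We use the Crandall--Ishii lemma \cite[Theorem 3.2 and (3.10)]{CIL92}, on the locally compact set $Q$, in the following form.

\begin{lem}[Crandall--Ishii]\label{lem:CI}
Let $u$ and $-v$ be upper semicontinuous on $Q$, and let $n>0$. Suppose that $u(z)-v(z')-\frac n2|z-z'|^2$ attains its maximum over $Q\times Q$ at $(z_n,z_n')$, and put $p:=n(z_n-z_n')$. Then there are symmetric matrices $A,A'$ such that $(p,A)\in\bar J^{2,+}u(z_n)$, $(p,A')\in\bar J^{2,-}v(z'_n)$, and
\begin{equation}\label{matrix}
\xi\cdot A\xi-\xi'\cdot A'\xi'\le3n|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'\in\R^{1+d}.
\end{equation}
\end{lem}

\begin{prop}\label{prop:comparison}
Assume \eqref{Lip} and \eqref{unif f}. Let $u$ be a viscosity subsolution and $v$ a viscosity supersolution of \eqref{HJB}, both with polynomial growth. If $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ on $\bar Q$.
\end{prop}

\begin{proof}
Let $\chi(t,x):=e^{-\lambda t}(1+|x|^2)^q$. Choose $q\in\N$ so that $1+|u|+|v|=o(|x|^{2q})$ as $|x|\to\infty$. By the linear growth of $b$ and $\sigma$, we can then choose $\lambda$ so that
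\begin{equation}\label{chi}
\cL^a\chi\le-\chi\qquad\text{for all }a\in M.
\end{equation}
Suppose that $u>v$ somewhere. For a small $\eps>0$, the functions $\tilde u:=u-\eps\chi$ and $\tilde v:=v+\eps\chi$ satisfy $\Lambda:=\max_{\bar Q}(\tilde u-\tilde v)>0$.

The upper semicontinuous function $\tilde u(z)-\tilde v(z')$ tends to $-\infty$ as $|z|+|z'|\to\infty$. Hence $\tilde u(z)-\tilde v(z')-\frac n2|z-z'|^2$ has a maximizer $(z_n,z'_n)$ in $\bar Q\times\bar Q$, and
\begin{equation}\label{doubling}
\Lambda+\tfrac n2|z_n-z_n'|^2\le\tilde u(z_n)-\tilde v(z'_n).
\end{equation}
It follows that $z_n$, $z'_n$ and $n|z_n-z_n'|^2$ are bounded. Along a subsequence, $z_n$ and $z'_n$ converge to a common limit $\hat z$. By semicontinuity, the upper limit of the right side of \eqref{doubling} is at most $(\tilde u-\tilde v)(\hat z)\le\Lambda$. Equality must then hold throughout, which forces
\[
n|z_n-z'_n|^2\to0,\qquad u(z_n)\to u(\hat z),\qquad v(z_n')\to v(\hat z),\qquad u(\hat z)>v(\hat z).
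\]
The last inequality shows that $\hat z\in Q$, so $z_n,z'_n\in Q$ for large $n$.

Apply Lemma~\ref{lem:CI} to $\tilde u$ and $\tilde v$, obtaining $p,A,A'$. Adding $\eps(D\chi,D^2\chi)(z_n)$ to $(p,A)$ gives an element of $\bar J^{2,+}u(z_n)$. The subsolution inequality and \eqref{chi} therefore yield $(u-g)(z_n)\le0$ and
\[
(cu+\eps\chi)(z_n)+\hat H(z_n,p,A)\le0.
\]
In the limit, $(v-g)(\hat z)<(u-g)(\hat z)\le0$. So $(v-g)(z_n')<0$ for large $n$, and the supersolution inequality and \eqref{chi} yield, in the same way,
\[
(cv-\eps\chi)(z'_n)+\hat H(z'_n,p,A')\ge0.
\]
Subtract these two inequalities. Using \eqref{Lip}, and applying \eqref{matrix} to corresponding columns of $\hat\sigma(z_n,a)$ and $\hat\sigma(z_n',a)$, we obtain
\begin{align*}
(cu+\eps\chi)(z_n)-(cv-\eps\chi)(z'_n)&\le\hat H(z'_n,p,A')-\hat H(z_n,p,A)\\
&\le Cn|z_n-z'_n|^2+\sup_{a\in M}|f(z_n,a)-f(z'_n,a)|.
\end{align*}
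The last line tends to $0$, by \eqref{unif f}. The left side tends to $c(\hat z)(u-v)(\hat z)+2\eps\chi(\hat z)>0$, a contradiction.
\end{proof}

We can now collect the pieces of \cite[Theorem 6.1]{BH13}. As in the comparison result of that paper, uniqueness is in the class of functions with polynomial growth.

\begin{thm}\label{thm:main}
Let the standing assumptions of Sections~\ref{sec:prelim} and~\ref{sec:problem} hold, together with \eqref{Lip} and \eqref{unif f}. Then $U^*=U=V$ on $[0,T]\times\R^d$. This common value is continuous, and it is the only viscosity solution of \eqref{HJB} that has polynomial growth and equals $g$ at time $T$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:value}, $U^*=U=V$ is continuous and $0\le V\le g$, so $V$ has polynomial growth. It equals $g$ at time $T$, and it solves \eqref{HJB} by Proposition~\ref{prop:viscosity}. If $w$ is another such solution, Proposition~\ref{prop:comparison} gives both $w\le V$ and $V\le w$.
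\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:flow}}\label{sec:appendix}
As in \cite[Section 4]{CTT16}, we show by approximation that the shift commutes with the It\^o integral. Put $\eta_r:=\sigma(r,X_r,\alpha_r)$ for $r\in[s,T]$. Choose adapted step processes $\eta^j$, on deterministic partitions of $[s,T]$, with $\sum_j\E\int_s^T|\eta^j_r-\eta_r|^2dr<\infty$. By Doob's inequality and It\^o's isometry, almost surely
\[
\int_s^T|\eta^j_r-\eta_r|^2dr\to0\qquad\text{and}\qquad\int_s^\cdot\eta^j\,dW\to\int_s^\cdot\eta\,dW\ \text{ uniformly}.
\]
By facts (a) and (b) of Section~\ref{subsec:shift}, for a.e.\ $\omega\in\{\theta\le s\}$ these two limits and the integrated form of \eqref{SDE} survive the shift, and all the shifted processes are progressive.

Fix such an $\omega$. The shift leaves the increments of $W$ after time $s$ unchanged, so
\[
\Big(\int_s^\cdot\eta^j\,dW\Big)^{\theta,\omega}=\int_s^\cdot(\eta^j)^{\theta,\omega}\,dW,
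\]
both sides being finite sums. The left side converges a.s.\ to $(\int_s^\cdot\eta\,dW)^{\theta,\omega}$. The right side converges in probability to $\int_s^\cdot\eta^{\theta,\omega}dW$, because the integrands converge a.s.\ in $L^2([s,T])$. Hence $X^{\theta,\omega}$ solves \eqref{SDE} on $[s,T]$ with the control $\alpha^{\theta,\omega}$.

For a.e.\ such $\omega$, the value of $X^{\theta,\omega}$ at time $s$ is $X_s(\omega)$. This follows from fact (c) if $\theta\equiv s$, and both values equal $x$ if $s=t$. Pathwise uniqueness completes the proof. \qed

\end{document}
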